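# Probabilistic solvability regions of affinely parameterized quadratic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point certificates guarantee that a parameterized quadratic system, such as the AC power flow equations, has a solution within given limits. They bound the nonlinear terms in the worst case, so they gain little when the parameters fluctuate independently. We prove that such a certificate need not be checked on the fluctuation itself. It is enough to check it, with a constant margin, on any complex random vector having the same moments up to logarithmic order, and this vector can be chosen sparse. The result is an explicit condition, jointly convex in the means and scales of the parameters, under which the exact nonlinear system is solvable with probability $1-\epsilon$. For power flow the condition applies to every network. On loaded meshed networks with $n$ buses and a common R/X ratio it is also necessary, up to a factor $O(\sqrt{\log(n/\epsilon)})$, whereas the standard certificates can lose a power of $n$. For radial networks and small $\epsilon$ we determine the region up to a constant factor.

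## I. Introduction

This paper concerns systems $f(x,u)=0$ that are quadratic in the state $x\in\mathbb R^n$ and affine in a parameter $u\in\mathbb R^k$. We write $u=u^\circ+\xi$, where $u^\circ$ is chosen and $\xi$ is random, and ask how large $\xi$ can be before the system stops having an acceptable solution.

In a power grid, $u^\circ$ is the schedule, and $\xi$ collects errors in demand, renewable output and line data. There are many such errors and they partly cancel. For linear inequalities the benefit is well understood: a sum of $k$ independent errors needs a margin of order $\sqrt k$ instead of $k$ [BN00]. For nonlinear equations the state depends on the errors that multiply it, and it may not exist at all.

Dvijotham, Nguyen and Turitsyn [DNT18] gave explicit convex conditions for solvability of general systems of this form, with uncertain parameters as a main motivation. Related conditions for power flow appear in [BZ16], [WBLP18], [CS19] and [LNDT19]. Each shows that some map sends a set of states into itself. Once $\xi$ is drawn, the worst state in that set can align with the signs of $\xi$, and the cancellation is lost.

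Work on chance-constrained power flow does use the distribution of $\xi$. It relies on linearized equations [BCH14], [RA18], truncated polynomial expansions [M+19], or sampled scenarios [CDL17]. Concentration bounds for random admittance matrices are developed in [T+25]. We know of no earlier explicit condition that keeps the square-root gain and guarantees an exact solution of a general quadratic system.

We provide:

1. A transfer theorem, which turns a deterministic certificate into a probabilistic one using only low-order moments of $\xi$.
2. An explicit convex region of means and scales, for arbitrary quadratic systems with parameters in all terms.
3. Converse results, both in general and for individual power networks. They also show that chance constraints on linearized voltages do not ensure solvability.

The proof combines several known ideas. We continue the solution along a complex ray, as in holomorphic embedding [Tri12]. We truncate a Taylor series at logarithmic order, as in Barvinok's interpolation method [Bar16], and estimate it as in Bohr's inequality [Boh14]. Matching moments by a distribution on complex space appears in work on path integrals [Wei02], and the sparsification is in the spirit of Maurey's empirical method.

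Section II states the problem and Section III gives the results. Section IV works out two examples, and Section V concludes. Proofs are in the appendix.

## II. Background and mathematical formulation

Throughout, $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm, and $\mathbb D^n=\{y\in\mathbb C^n:\|y\|<1\}$. A bar denotes complex conjugation. A real random variable $\xi_a$ has *scale* $\sigma_a$ if
$$\mathbb E\exp(t\xi_a)\le\exp(t^2\sigma_a^2/2)\quad\text{for all }t\in\mathbb R.$$
This implies mean zero and variance at most $\sigma_a^2$. It holds for $\mathcal N(0,\sigma_a^2)$ and for every centered variable in $[-\sigma_a,\sigma_a]$.

Fix a nominal solution $(x^\star,u^\star)$ with nonsingular Jacobian $J$, and a radius $r>0$. Let
$$\mathcal U_r=\{u:\ f(x,u)=0\text{ for some real }x\text{ with }\|x-x^\star\|\le r\}.$$
With $x=x^\star+ry$, the system becomes $y=T(y,u)$, where
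$$T(y,u)=y-\tfrac1rJ^{-1}f(x^\star+ry,u),\qquad T(y,u+z)=T(y,u)+\sum_{a=1}^kz_aT_a(y).$$
These formulas extend to complex arguments. Define
$$\alpha(u)=\sup_{y\in\mathbb D^n}\|T(y,u)\|,\qquad W_{ia}=\sup_{y\in\mathbb D^n}|T_{a,i}(y)|,\qquad w_a=\max_iW_{ia}.$$
We call $W_{ia}$ the *gain* of parameter $a$ in equation $i$. Upper bounds may replace $\alpha$ and $W$ in all sufficient conditions below.

In the notation of [DNT18], $\alpha\le rh+g+e/r$, with the quadratic gain $h$ taken over complex vectors. The certificate of that paper is $rh+g+e/r\le1$.

**Power flow.** With a slack bus $0$ and $n$ further buses, the voltages $V$ and injections $s$ satisfy
$$V_i=1+\sum_{j=1}^nZ_{ij}\,\overline{s_j}/\overline{V_j},\qquad i=1,\dots,n.\tag{1}$$
Here $Z$ is the impedance matrix, normalized so that the no-load voltages equal one. The system is quadratic in the reciprocal voltages. In admittance form, the equations are quadratic in $V$ and affine in both injections and admittances. The general results therefore also cover uncertain lines and voltage-controlled buses.

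**Definition 1 (Problem statement).** For $0<\epsilon<1$, let $\mathcal U_{r,\epsilon}$ be the set of pairs $(u^\circ,\sigma)$ such that
$$\Pr[u^\circ+\xi\in\mathcal U_r]\ge1-\epsilon$$
whenever the $\xi_a$ are independent with scales $\sigma_a$. We seek an explicit convex subset of $\mathcal U_{r,\epsilon}$ and a bound on how much it omits.

We use the following holomorphic counterpart of Brouwer's theorem.

**Theorem 1 (Earle–Hamilton, with parameters).** *Let $\Omega$ be an open subset of a finite-dimensional complex space, and let $\Psi:\mathbb D^n\times\Omega\to\mathbb C^n$ be holomorphic with $\|\Psi\|\le1-\delta$, $\delta>0$. Then $\Psi(\cdot,z)$ has a unique fixed point $Y(z)$. It is holomorphic in $z$, and $\|(I-\partial_y\Psi)^{-1}\|\le1/\delta$ at $(Y(z),z)$.*

Existence, uniqueness and convergence of the iterates are proved in [EH70]. Holomorphy follows from Montel's theorem. For the last claim, differentiate the fixed point of $\Psi+\omega$, $\|\omega\|<\delta$, at $\omega=0$ and apply Cauchy's estimate.

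## III. Inner approximations of the probabilistic solvability region

We first outline the argument for the system $y=\sum_a\xi_aT_a(y)$, where $\|T_a\|\le1$ and the $\xi_a=\pm\sigma$ are independent fair signs. The worst-case condition is $\sum_a|\xi_a|=k\sigma<1$.

For any $R\ge2$ there is a complex variable $\eta_a$ with $\mathbb E\eta_a^j=\mathbb E\xi_a^j$ for every $j$, which has modulus $R\sigma$ with probability $4/R^2$ and vanishes otherwise. Take $R=\sqrt{k/q}$, with $q$ logarithmic in the dimensions. Then $\sum_a|\eta_a|$ is only of order $\sigma\sqrt{kq}$, so the deterministic certificate covers $\eta$ for much larger $\sigma$.

Every polynomial has the same expectation at $\xi$ as at $\eta$. This bounds the first $q$ Taylor terms of the solution at $\xi$. Their sum is accurate enough for a Newton-type correction to produce an exact solution.

To state this in general, fix $u^\circ$ and put $F(y,z)=y-T(y,u^\circ+z)$.

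**Definition 2.** Let $M\ge2$. A norm $N$ on $\mathbb C^k$ with $N(\bar z)=N(z)$ is *$M$-admissible* if there is a holomorphic map $Y:\{N<1\}\to\mathbb D^n$ such that, for $N(z)<1$ and $y\in\mathbb D^n$,
$$F(Y(z),z)=0,\qquad\|Y(0)\|\le1-\tfrac1M,$$
$$\|\partial_yF(Y(z),z)^{-1}\|\le M,\qquad\|F(y,z)\|\le M.$$

Thus the unit ball of $N$ is a deterministic solvability region for complex parameters, obtained by any method. In particular, Theorem 1 shows that
$$\alpha(u^\circ+z)\le1-\epsilon\ \text{ whenever }N(z)<1\quad\Longrightarrow\quad N\text{ is }(2/\epsilon)\text{-admissible}.\tag{2}$$
In this case $Y(0)$ is real, by uniqueness. For a homogeneous polynomial $P$ on $\mathbb C^k$, write $\|P\|_N=\max_{N(z)\le1}|P(z)|$.

**Theorem 2 (Transfer).** *Let $N$ be $M$-admissible and let $q\ge8\log_2(6nkM/\epsilon)$ be an integer. Suppose a real random vector $\xi$ satisfies*
$$|\mathbb EP(\xi)|\le16^{-d}\|P\|_N\tag{3}$$
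*for every homogeneous polynomial $P$ of degree $d\in[q,2q]$.*

*Then, with probability at least $1-\epsilon$, the map $t\mapsto Y(t\xi)$ continues holomorphically to a neighborhood of $\{|t|\le1\}$. The continuation lies in $\mathbb D^n$ and solves $F(y,t\xi)=0$ with nonsingular Jacobian. If $Y(0)$ is real, then $u^\circ+\xi\in\mathcal U_r$ on this event.*

*Proof.* See Appendix A.

Condition (3) holds if some complex random vector $\eta$ satisfies $\mathbb EN(\eta)^{2q}\le16^{-2q}$ and $\mathbb EP(\eta)=\mathbb EP(\xi)$ for all polynomials of degree at most $2q$. The vector $\xi$ itself may lie far outside the unit ball of $N$ with probability one. A sparse choice of $\eta$ gives our main certificate.

**Theorem 3.** *Let $q=\lceil8\log_2(12nk/\epsilon^2)\rceil$ and*
$$\theta(\sigma)=\max_i\Big(\sum_aW_{ia}w_a\sigma_a^2\Big)^{1/2}.$$
*The pairs $(u^\circ,\sigma)$ satisfying*
$$\alpha(u^\circ)+250\sqrt q\;\theta(\sigma)\le1-\epsilon\tag{4}$$
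*form a convex subset of $\mathcal U_{r,\epsilon}$. The probability bound remains true when the $\xi_a$ are only $2q$-wise independent.*

*Proof.* See Appendix B.

The terms of (4) have the following meaning.

1. $\alpha(u^\circ)$ is the deterministic certificate at the mean, with coefficient one. Protecting against all $|\xi_a|\le\sigma_a$ by the triangle inequality would add $\max_i\sum_aW_{ia}\sigma_a$. This can exceed $\theta$ by a factor $\sqrt k$.
2. $\theta^2$ measures a second-order drift. Parameter $a$ moves some state coordinate by about $w_a\xi_a$, and equation $i$ may multiply that movement by $W_{ia}\xi_a$. The resulting squares do not cancel.

For correlated Gaussian errors, it is enough to reproduce the covariance inside the deterministic region.

**Theorem 4.** *Let $N$ and $q$ be as in Theorem 2. Its conclusion holds for $\xi\sim\mathcal N(0,\Sigma)$ whenever*
$$700\,q\,\Sigma\in\operatorname{conv}\{zz^T:\ z\in\mathbb R^k,\ N(z)\le1\}.$$

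*Proof.* See Appendix C.

For example, if the region $\sum_a|z_a|/R_a<1$ is admissible, independent Gaussian errors are safe when $\sum_a\sigma_a^2/R_a^2\le1/(700q)$.

The proofs use only that $T$ is affine in $u$, and bounded and holomorphic in $y\in\mathbb D^n$. Theorems 2–4 therefore also hold for such analytic nonlinearities.

### A. Tightness of the certificate

For every gain matrix, a bound on $\theta$ is unavoidable in any certificate that uses only $\alpha$ and the gains.

**Proposition 1.** *Let $W\ge0$ and $\sigma$ satisfy $\theta(\sigma)\ge2$. There is a system with $r=1$, $\alpha(0)=0$ and gains at most $W$ such that $\Pr[\xi\notin\mathcal U_1]\ge1/324$ for independent $\xi_a\sim\mathcal N(0,\sigma_a^2)$.*

*Proof.* See Appendix D.

### B. Relationship to previous results on AC power flow

Let $s=s^\circ+\zeta$. Assume that the $2n$ real and imaginary parts of $\zeta$ are independent, with scale $\sigma_j$ at bus $j$. For a matrix $G$ with $G_{ij}\ge|Z_{ij}|$, define
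$$\mu=\max_i\sum_jG_{ij}|s^\circ_j|,\qquad v^2=\max_i\sum_jG_{ij}^2\sigma_j^2,\qquad\Theta^2=\max_i\sum_jG_{ij}\big(\max_lG_{lj}\big)\sigma_j^2.$$
The quantity $v$ measures the fluctuation of the linearized voltages, and $v\le\Theta$.

**Corollary 1.** *There is an absolute constant $C$ such that, for every matrix $Z$, the condition*
$$4\mu+C\,\Theta\sqrt{\log(2n/\epsilon)}\le1-2\epsilon\tag{5}$$
*implies that (1) has a solution with all $|V_i|>1/2$, with probability at least $1-\epsilon$.*

*Proof.* See Appendix E.

For $\sigma=0$ and $\epsilon\to0$, this is the condition $4\mu<1$ of [WBLP18].

For the converse, consider a connected network without shunts, with $V_0=1$ and line impedances $z_e$. We call it *$\Phi$-regular*, for $\Phi<\pi/2$, if both of the following hold:

- The arguments of all $z_e$ and all nonzero mean demands $-s_j^\circ$ lie in an interval of length $\Phi$.
- The network is a tree, or it has arbitrary topology and all $z_e$ have the same argument.

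For such a network, take $G$ to be the inverse of the grounded Laplacian with conductances $1/|z_e|$. Then $\cos(\Phi/2)G_{ij}\le|Z_{ij}|\le G_{ij}$ and $\max_lG_{lj}=G_{jj}$.

**Theorem 5.** *Let the network be $\Phi$-regular, let the parts of $\zeta_j$ be $\mathcal N(0,\sigma_j^2)$, and let $\epsilon\le1/4$. Let $t_\epsilon$ be the upper $\epsilon$-quantile of $\mathcal N(0,1)$.*

*(a) If the power flow equations have any solution with probability at least $1-\epsilon$, then*
$$\mu\le\frac1{2\cos\Phi},\qquad\Theta\le\frac7{\sqrt{\cos\Phi}},\qquad v\,t_\epsilon\le\frac1{\sqrt2}.$$

*(b) On a tree, they have a solution with probability at least $1-\epsilon$ if*
$$\mu+2\Theta+v\sqrt{2\log(2n/\epsilon)}\le\tfrac3{16}.\tag{6}$$

*Proof.* See Appendix F.

Part (a) imposes no voltage limits, so it concerns the true boundary of solvability. If $(s^\circ,\sigma)$ is solvable with probability $1-\epsilon$, then $(cs^\circ,\,c\sigma/\sqrt{\log(2n/\epsilon)})$ satisfies (5), where $c>0$ depends only on $\Phi$. On a tree with $\epsilon\le1/(4n)$, the pair $(cs^\circ,c\sigma)$ satisfies (6), so the region is determined up to a constant factor.

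### C. Computational issues

The gain $W_{ia}$ is at most the sum of the absolute values of the coefficients of $T_{a,i}$. The same bound for $\alpha$ is convex and piecewise linear in $u^\circ$. With these bounds, (4) is representable by linear and second-order cone constraints of polynomial size. It can be imposed while optimizing over both $u^\circ$ and $\sigma$.

Errors driven by common independent factors are covered by taking those factors as the parameters.

We have not optimized the constants in Theorems 2–4. They are too large to improve on deterministic certificates for small systems, and these theorems should be read as establishing the scaling. The constants in (6) are small.

## IV. Examples

Both examples have resistive lines, $s^\circ=0$ and Gaussian errors.

**A ring.** Join buses $0,\dots,n$ in a cycle of unit impedances, with $\sigma_j=\sigma$. Then $G_{ij}=i(n+1-j)/(n+1)$ for $i\le j$, so $\Theta$ and $v$ are both of order $\sigma n^{3/2}$. For $\epsilon\le1/(4n)$, Corollary 1 and Theorem 5(a) place the threshold at
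$$\sigma\asymp\frac{n^{-3/2}}{\sqrt{\log(1/\epsilon)}}.$$

For a typical sample, $A=\|Z\operatorname{diag}(\bar s)\|$ is of order $\sigma n^2$, while $B=\|Z\bar s\|$ is of order $\sigma n^{3/2}$. The condition of [CS19], which contains that of [WBLP18], requires $A-B\le1$ and hence $\sigma=O(n^{-2})$. The power flow condition displayed in the March 2017 preprint of [DNT18] requires $AB\le1/4$ and hence $\sigma=O(n^{-7/4})$. Each loses a power of $n$, even when applied after the sample is known.

**A hub.** Join a hub to the slack by a unit impedance, and join $m$ leaves to the hub by impedances $\sqrt m$. Put errors of scale $\sigma=8m^{-3/4}$ at the leaves. Then $v\le16m^{-1/4}$, so the linearized voltages converge to one, uniformly over buses, in probability.

However, $\Theta^2\ge\sigma^2m^{3/2}=64$. By Theorem 5(a), the AC equations have no solution with probability greater than $1/4$. The cause is the loss in the leaf lines, which linearization omits.

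## V. Conclusions

A deterministic solvability region for complex parameters also protects against random errors far outside it, provided their low-order moments can be reproduced well inside it. This gives convex probabilistic certificates for arbitrary affinely parameterized quadratic systems. For the power networks of Theorem 5, it identifies $\Theta$ as the quantity that governs solvability, up to a factor $O(\sqrt{\log(n/\epsilon)})$.

Three questions remain open. The first is the best constant in (4). The second is whether a condition of the form (6) suffices on meshed networks. The third is whether a converse holds for meshed networks with unequal R/X ratios.

## References

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BCH14] D. Bienstock, M. Chertkov, S. Harnett. Chance-constrained optimal power flow: risk-aware network control under uncertainty. *SIAM Review* 56, 2014.

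[BN00] A. Ben-Tal, A. Nemirovski. Robust solutions of linear programming problems contaminated with uncertain data. *Math. Programming* 88, 2000.

[Boh14] H. Bohr. A theorem concerning power series. *Proc. London Math. Soc.* 13, 1914.

[BW89] M. Baran, F. Wu. Optimal sizing of capacitors placed on a radial distribution system. *IEEE Trans. Power Delivery* 4, 1989.

[BZ16] S. Bolognani, S. Zampieri. On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Trans. Power Systems* 31, 2016.

[CDL17] M. Chamanbaz, F. Dabbene, C. Lagoa. AC optimal power flow in the presence of renewable sources and uncertain loads. arXiv:1702.02967.

[CS19] B. Cui, X. A. Sun. Solvability of power flow equations through existence and uniqueness of complex fixed point. arXiv:1904.08855.

[DNT18] K. Dvijotham, H. Nguyen, K. Turitsyn. Solvability regions of affinely parameterized quadratic equations. *IEEE Control Systems Letters* 2, 2018. arXiv:1703.08881.

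[EH70] C. Earle, R. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16, 1970.

[LNDT19] D. Lee, H. Nguyen, K. Dvijotham, K. Turitsyn. Convex restriction of power flow feasibility sets. *IEEE Trans. Control of Network Systems* 6, 2019.

[M+19] T. Mühlpfordt et al. Chance-constrained AC optimal power flow: a polynomial chaos approach. arXiv:1903.11337.

[RA18] L. Roald, G. Andersson. Chance-constrained AC optimal power flow: reformulations and efficient algorithms. *IEEE Trans. Power Systems* 33, 2018.

[T+25] S. Talkington et al. Admittance matrix concentration inequalities for understanding uncertain power networks. arXiv:2510.17798.

[Tri12] A. Trias. The holomorphic embedding load flow method. *IEEE PES General Meeting*, 2012.

[WBLP18] C. Wang, A. Bernstein, J.-Y. Le Boudec, M. Paolone. Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks. *IEEE Trans. Smart Grid* 9, 2018.

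[Wei02] D. Weingarten. Complex probabilities on $R^N$ as real probabilities on $C^N$ and an application to path integrals. *Phys. Rev. Lett.* 89, 2002.

## VI. Appendix

### A. Proof of Theorem 2

Put $K=6nkM$, so that $K\ge12$ and $2^{-q}\le(\epsilon/K)^8$.

**Step 1: polynomials are small at $\xi$.** Let $P$ be homogeneous of degree $j$, $1\le j\le q$. The polynomial $P^*(z)=\overline{P(\bar z)}$ has the same norm as $P$, and $PP^*=|P|^2$ at real points. With $l=\lfloor q/j\rfloor$, the degree $2jl$ of $(PP^*)^l$ lies in $[q,2q]$. Condition (3) and Markov's inequality give
$$\Pr\big[\,|P(\xi)|>8^{-j}\|P\|_N\big]\le2^{-2jl}\le2^{-q}.\tag{7}$$

Expand $Y=\sum_jY_j$ and $\partial_yF(Y(z),z)^{-1}=\sum_jB_j(z)$ into homogeneous parts. We apply (7) to three families.

- The coordinates of $Y_j$, $1\le j\le q$. A holomorphic self-map $\sum c_jt^j$ of the unit disc has $|c_j|\le2(1-|c_0|)$ for $j\ge1$, by Carathéodory's inequality. Hence $\|Y_{j,i}\|_N\le2(1-|Y_{0,i}|)$.
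- The entries of $B_j$, $1\le j\le q$. Their norms are at most $M$, by Cauchy's estimate.
- The coordinate functionals $\lambda_1,\dots,\lambda_k$ of an Auerbach basis of $(\mathbb R^k,N)$. They satisfy $|\lambda_a|\le N\le\sum_b|\lambda_b|$ on $\mathbb R^k$. Since $N(\operatorname{Re}z)\le N(z)$, also $\|\lambda_a\|_N\le1$.

These are at most $qK^2$ polynomials. The probability that any of them violates its bound is at most $qK^22^{-q}\le K^22^{-q/2}\le\epsilon$. Fix a value of $\xi$ for which none does.

**Step 2: an approximate solution.** Define
$$y(t)=\sum_{j=0}^qY_j(\xi)t^j,\qquad B(t)=\sum_{j=0}^qB_j(\xi)t^j.$$
For $|t|\le2$, using $\sum_{j\ge1}4^{-j}=1/3$, we have
$$|y_i(t)|\le|Y_{0,i}|+\tfrac23(1-|Y_{0,i}|)\le1-\tfrac1{3M}\le1-\tfrac2K,\qquad\|B(t)\|\le2nM.$$
Also $N(t\xi)\le k/4$. Since $F$ is affine in $z$, Cauchy's estimate gives $\|F(y,t\xi)\|\le M(1+k/4)\le2kM$ on $\mathbb D^n$.

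It follows that the map
$$\Psi(d,t)=d-B(t)F(y(t)+d,\,t\xi)$$
is holomorphic and bounded by $1+4nkM^2\le K^2$ for $\|d\|\le1/K$ and $|t|\le2$.

**Step 3: an exact solution.** The homogeneous part of $\Psi$ of degree $j$ in $d$ has norm at most $K^2(K\|d\|)^j$.

Near $t=0$, the polynomials $y(t)$ and $B(t)$ agree with the true solution and its inverse Jacobian up to $O(t^{q+1})$. So the parts of degrees zero and one in $d$ vanish to order $q+1$ at $t=0$. By the Schwarz lemma, each is at most $2^{-q-1}K^2$ when $|t|\le1$. For $\|d\|\le K^{-5}$ and $|t|\le1$ we obtain
$$\|\Psi(d,t)\|\le2^{-q}K^2+2K^4\|d\|^2\le3K^{-6}\le\tfrac14K^{-5}.$$
By continuity, the bound $\frac12K^{-5}$ holds on a slightly larger disc in $t$.

Apply Theorem 1 on the polydisc of radius $K^{-5}$. It gives a holomorphic fixed point $d(t)$, with $d(0)=0$, at which $I-\partial_d\Psi=B(t)\,\partial_yF$ is invertible. Both factors are therefore invertible. Hence $\hat y(t)=y(t)+d(t)\in\mathbb D^n$ solves $F(\hat y(t),t\xi)=0$.

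By the implicit function theorem, $\hat y(t)=Y(t\xi)$ near zero. Nothing so far requires $F$ to have real coefficients. When it does and $Y(0)$ is real, $\overline{\hat y(\bar t)}$ is a branch through the same point, so it equals $\hat y(t)$. Thus $\hat y(1)$ is real. ∎

### B. Proof of Theorem 3

The function $\alpha$ is a supremum of norms of affine functions, and $\theta$ is a maximum of seminorms. This proves convexity.

Discard the parameters with $w_a\sigma_a=0$. If none remains, Theorem 1 gives the claim. Otherwise put
$$S(z)=\max_i\sum_aW_{ia}|z_a|,\qquad N(z)=\frac{S(z)}{250\sqrt q\,\theta}.$$
By (4) and (2), $N$ is $(2/\epsilon)$-admissible. It remains to check (3). That condition involves only moments of order at most $2q$, so we may assume full independence.

**The sparse vector.** For $R\ge2$, define $\beta_R$ to be $0$ with probability $1-4/R^2$, and otherwise $R\exp(\mathrm i\varphi)$, where $\varphi\in[0,2\pi)$ has density
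$$\frac1{2\pi}\Big(1+\frac12\sum_{j\ge2}R^{2-j}\cos j\varphi\Big).$$
This is nonnegative because $\sum_{j\ge2}R^{2-j}\le2$. For $j\ge2$,
$$\mathbb E\beta_R^j=\frac4{R^2}\cdot R^j\cdot\frac{R^{2-j}}4=1.$$

Let $p=2q$, $\lambda=\sqrt p/\theta$ and $b_a=\lambda w_a\sigma_a$. Set $\eta_a=\xi_a$ if $b_a>1/2$. Otherwise set $\eta_a=\beta_{1/b_a}\xi_a$, with all multipliers independent of each other and of $\xi$. Since $\mathbb E\xi_a=0$, we have $\mathbb E\eta_a^j=\mathbb E\xi_a^j$ for all $j\ge0$. Hence $\mathbb EP(\eta)=\mathbb EP(\xi)$ for every polynomial $P$.

**Its size.** Use $\exp|x|\le2\cosh x-1+|x|$ and $\mathbb E|\xi_a|\le\sigma_a$. For $t\ge0$ they give
$$\mathbb E\exp(t|\xi_a|/\sigma_a)\le2\exp(t^2/2)-1+t.$$
The right side is at most $\exp(t+t^2)$. For $t\le1$ it is also at most $1+2.5t$.

Fix a row $i$ and put $t_a=\lambda W_{ia}\sigma_a$. Then $t_a\le b_a$ and $\sum_at_ab_a\le p$. The two bounds yield
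$$\mathbb E\exp(\lambda W_{ia}|\eta_a|)\le\begin{cases}\exp(t_a+t_a^2)\le\exp(3t_ab_a),&b_a>1/2,\\[2pt]1+4b_a^2\cdot2.5\,t_a/b_a\le\exp(10t_ab_a),&b_a\le1/2.\end{cases}$$
Multiplying over $a$ and summing over $i$ gives $\mathbb E\exp(\lambda S(\eta))\le n\exp(10p)\le\exp(11p)$.

Since $x^p\le(11p)^p\exp(x/11-p)$ for $x\ge0$, Jensen's inequality gives $\mathbb E(\lambda S(\eta))^p\le(11p)^p$. Therefore
$$\big(\mathbb EN(\eta)^{2q}\big)^{1/(2q)}\le\frac{11\sqrt2}{250}<\frac1{16}.$$
For homogeneous $P$ of degree $d\le2q$, we conclude that $|\mathbb EP(\xi)|\le\|P\|_N\,\mathbb EN(\eta)^d\le16^{-d}\|P\|_N$. Theorem 2 now applies. ∎

### C. Proof of Theorem 4

Write $700q\Sigma=\mathbb E\eta\eta^T$ with $\eta$ real and $N(\eta)\le1$. Condition (3) is trivial in odd degree.

Let $P$ have degree $2l\le2q$ and symmetric multilinear form $\tilde P$. For independent copies $\eta^1,\dots,\eta^l$ of $\eta$, Wick's formula gives
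$$\mathbb EP(\xi)=\frac{(700q)^{-l}}{l!}\;\mathbb E\Big[\frac{(2l)!}{2^l}\tilde P(\eta^1,\eta^1,\dots,\eta^l,\eta^l)\Big].$$
The bracket is the coefficient of $\omega_1^2\cdots\omega_l^2$ in $P(\sum_j\omega_j\eta^j)$. Cauchy's estimate on $|\omega_j|=1$ bounds it by $l^{2l}\|P\|_N$. As $l!\ge(l/\mathrm e)^l$,
$$|\mathbb EP(\xi)|\le\Big(\frac{\mathrm e\,l}{700q}\Big)^l\|P\|_N\le16^{-2l}\|P\|_N.$$
This is (3). ∎

### D. Proof of Proposition 1

Let row $1$ attain $\theta$, and choose $j(a)$ with $W_{j(a)a}=w_a$. For $i\ne1$, take the equation $x_i=\sum_aW_{ia}u_a$.

If the parameters with $j(a)=1$ contribute at least half of $\theta^2$, take the same equation for $i=1$. Then $\mathbb Ex_1^2\ge2$ at $u=\xi$. Otherwise take
$$x_1=\sum_{a:\,j(a)\ne1}W_{1a}u_ax_{j(a)},$$
for which $\mathbb Ex_1\ge\theta^2/2\ge2$.

In both cases $J=I$ at the origin, $\alpha(0)=0$, and the solution is unique. Its first coordinate is a polynomial of degree at most two in Gaussian variables, so hypercontractivity gives $\mathbb Ex_1^4\le81(\mathbb Ex_1^2)^2$. The Paley–Zygmund inequality yields $\Pr[x_1^2>1]\ge1/324$. ∎

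### E. Proof of Corollary 1

Put $y_i=1/(2V_i)$ and treat its conjugate as a separate unknown $\tilde y_i$. Then (1) becomes
$$y_i=\tfrac12-2y_i\sum_jZ_{ij}\overline{s_j}\,\tilde y_j,\qquad\tilde y_i=\tfrac12-2\tilde y_i\sum_j\overline{Z_{ij}}\,s_jy_j.$$
This system has $2n$ unknowns and is affine in the $2n$ real parameters $\operatorname{Re}s_j,\operatorname{Im}s_j$. Its gains are at most $2G_{ij}$. Thus $\alpha\le\frac12+2\mu$ and $\theta\le\sqrt8\,\Theta$, and (5) implies (4) for a suitable absolute $C$.

Apply Appendices A and B with the symmetry $(y,\tilde y)\mapsto(\overline{\tilde y},\overline y)$ in place of conjugation. They give a solution in $\mathbb D^{2n}$ with $\tilde y=\overline y$. The equations exclude $y_i=0$, so $V_i=1/(2y_i)$ solves (1), and $|V_i|>1/2$. ∎

### F. Proof of Theorem 5

Let $\mathcal L$ be the Laplacian with conductances $1/|z_e|$, and extend $G$ and $Z$ by zero at the slack. For a line $e=(i,j)$, a bus $b$ and a flow $H$, put
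$$\ell_e=\frac{|V_i-V_j|^2}{|z_e|^2},\qquad c_{be}=(G_{bi}+G_{bj})|z_e|,\qquad\|H\|_b^2=\sum_ec_{be}|H_e|^2.$$

**A loss identity.** Every solution satisfies
$$|V_b|^2=1+2\operatorname{Re}(Z\bar s)_b-\sum_e\kappa_{be}\ell_e,\qquad c_{be}\cos\Phi\le\kappa_{be}\le c_{be}.\tag{8}$$

Suppose first that all lines have argument $\phi$. Then $Z=\mathrm e^{\mathrm i\phi}G$ and $\mathrm e^{\mathrm i\phi}\overline{s_i}=\overline{V_i}(\mathcal LV)_i$. For any vector $V$,
$$2\operatorname{Re}\big(\overline{V_i}(\mathcal LV)_i\big)=(\mathcal L|V|^2)_i+\sum_{e\ni i}|z_e|\ell_e.\tag{9}$$
Multiplying by $G_{bi}$ and summing over $i$ gives (8) with $\kappa=c$.

On a tree, orient $e=(i,j)$ away from the slack. Let $D_e(s)$ be minus the sum of the injections at $j$ and its descendants. The branch flow equations [BW89] for the power $S_e$ received at $j$ are
$$S_e=D_e(s)+\sum_{e'\text{ below }e}z_{e'}\ell_{e'},\qquad|S_e|^2=|V_j|^2\ell_e,$$
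$$|V_i|^2=|V_j|^2+2\operatorname{Re}(\overline{z_e}S_e)+|z_e|^2\ell_e.\tag{10}$$
Summing the last equation along the path to $b$ gives (8), with $\kappa_{be}=\operatorname{Re}\big[\overline{(Z_{bi}+Z_{bj})}\,z_e\big]$. The bounds on $\kappa$ hold because $Z_{bi}$ is the sum of the impedances common to the paths to $b$ and $i$.

**Part (a).** Regularity gives $\operatorname{Re}(Z\overline{s^\circ})_b\le-\cos\Phi\sum_jG_{bj}|s_j^\circ|\le0$. By (8), solvability forces $\operatorname{Re}(Z\bar\zeta)_b\ge-1/2$. For some $b$, this Gaussian has standard deviation at least $v\cos(\Phi/2)\ge v/\sqrt2$. Hence $vt_\epsilon\le1/\sqrt2$.

By symmetry, both $s^\circ+\zeta$ and $s^\circ-\zeta$ are solvable with probability at least $1/2$. On this event, add (8) for two corresponding solutions $V^\pm$:
$$|V_b^+|^2+|V_b^-|^2+\cos\Phi\sum_ec_{be}(\ell_e^++\ell_e^-)+4\cos\Phi\sum_jG_{bj}|s_j^\circ|\le2.\tag{11}$$
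This proves the bound on $\mu$, and shows that $|V_b^\pm|^2\le2$ for all $b$.

On the same event, we construct a real flow $H$ with $H_e^2\le2(\ell_e^++\ell_e^-)$.

- With a common argument $\phi$, the antisymmetric flows $H_{ij}^\pm=\operatorname{Im}\big(\overline{V_i^\pm}(V_i^\pm-V_j^\pm)\big)/|z_e|$ have divergence $\operatorname{Im}\big(\mathrm e^{\mathrm i\phi}\,\overline{s^\circ\pm\zeta}\big)$. They satisfy $|H_e^\pm|^2\le2\ell_e^\pm$. Take $H=(H^+-H^-)/2$.
- On a tree, fix $\phi$ in the interval of arguments and take $H_e=\operatorname{Re}(\mathrm e^{-\mathrm i\phi}D_e(\zeta))$. Then $\pm H_e\le\operatorname{Re}(\mathrm e^{-\mathrm i\phi}S_e^\pm)\le(2\ell_e^\pm)^{1/2}$.

In both cases, the divergence of $H$ at buses $1,\dots,n$ is a fixed linear function $\chi$ of $\zeta$, with independent coordinates $\chi_j\sim\mathcal N(0,\sigma_j^2)$.

Let $b$ attain $\Theta$, and let $\mathcal E(\chi)$ be the minimum of $\|H\|_b^2$ over flows with divergence $\chi$. This is a positive semidefinite quadratic form. By (11),
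$$\Pr[\mathcal E(\chi)\le4/\cos\Phi]\ge\tfrac12.\tag{12}$$

We next bound the diagonal of $\mathcal E$ from below. Fix a bus $l$ and put $\pi_i=G_{il}/G_{ll}$. The maximum principle gives $G_{bi}\ge G_{bl}\pi_i$. For a unit flow $H$ from $l$ to the slack, Cauchy–Schwarz gives
$$1=\Big(\sum_eH_e(\pi_i^2-\pi_j^2)\Big)^2\le\sum_e(\pi_i+\pi_j)|z_e|H_e^2\cdot\sum_e\frac{(\pi_i^2-\pi_j^2)(\pi_i-\pi_j)}{|z_e|}.$$
The last sum equals $\sum_i\pi_i^2(\mathcal L\pi)_i=1/G_{ll}$. Thus $\|H\|_b^2\ge G_{bl}G_{ll}$, and so $\mathbb E\mathcal E(\chi)\ge\Theta^2$.

Diagonalizing $\mathcal E$ shows that $\mathbb E\exp(-\lambda\mathcal E)\le(1+2\lambda\Theta^2)^{-1/2}$ for $\lambda>0$. Taking $\lambda=1/(2x)$ gives $\Pr[\mathcal E\le x]\le\sqrt{\mathrm ex}/\Theta$. With (12), this yields $\Theta\le4\sqrt{\mathrm e/\cos\Phi}<7/\sqrt{\cos\Phi}$.

**Part (b).** Let $m\ge0$ be a vector on the buses and put $\psi=Gm$. Apply (9) to $\psi$, multiply by $G_{bi}$ and sum over $i$:
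$$\psi_b^2+\|D(m)\|_b^2=2\sum_iG_{bi}\psi_im_i\le2\|\psi\|\psi_b.$$
Hence
$$\|D(m)\|_b\le\|Gm\|.\tag{13}$$
In particular, $\|D(s^\circ)\|_b\le\mu$.

We have $\|D(\zeta)\|_b^2=\sum_{j,l}\Gamma_{jl}\operatorname{Re}(\zeta_j\overline{\zeta_l})$, where $\Gamma_{jl}$ is the sum of $c_{be}$ over the lines common to the paths to $j$ and $l$. Monotonicity of $G_{bi}$ along paths gives $\Gamma_{jj}\le2G_{bj}G_{jj}$. Using $G_{bi}\le G_{ii}$ and telescoping gives $\Gamma_{jl}\le G_{jl}^2$.

Therefore $\mathbb E\|D(\zeta)\|_b\le2\Theta$. The spectral radius of $\Gamma\operatorname{diag}(\sigma_j^2)$ is at most its largest row sum, which is at most $v^2$. So $\|D(\zeta)\|_b$ is a $v$-Lipschitz function of standard Gaussians. By Gaussian concentration, a union bound and (6), with probability at least $1-\epsilon$,
$$\|D(s)\|_b\le\tfrac3{16}\quad\text{and}\quad\operatorname{Re}(Z\bar s)_b\ge-\tfrac3{16}\qquad\text{for all }b.$$

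On this event, consider the compact convex set of vectors $\ell\ge0$ with $\sum_ec_{be}\ell_e\le1/8$ for all $b$. For such $\ell$, define $S_e$ by the first equation in (10), and let $\nu_b$ be the right side of the identity (8). Then $\nu_b\ge1-\frac38-\frac18=\frac12$.

Let $m$ place the mass $|z_e|\ell_e$ at the upstream end of each line $e$. Then $\|Gm\|\le1/16$, so (13) gives $\|S\|_b\le\frac3{16}+\frac1{16}=\frac14$. The continuous map $\ell_e\mapsto|S_e|^2/\nu_j$ therefore sends the set into itself. By Brouwer's theorem it has a fixed point.

This fixed point solves (10) with $\nu_b$ in place of $|V_b|^2$. Starting from $V_0=1$ and setting $V_j=V_i/(1+z_e\overline{S_e}/\nu_j)$ along the tree gives a power flow solution. ∎
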